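# Network Sensitivity from One Orthogonality Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis et al. (2021) show that the sensitivity of a randomly initialized network is a sum of one term per layer. The sum is linear in depth for feedforward and post-norm networks, and logarithmic for pre-norm networks and the Catformer. Their derivation uses a calculus of composition rules. We give a short proof that needs none of these rules. A two-point test shows that each layer scales the signal and every incoming perturbation by the same factor in mean square, and the Pythagorean theorem then gives the formula. The argument is exact at every width and treats addition and concatenation together. It also yields their theorem on gradient variance.

## A. Related Work

**Amplification and sensitivity.** Liu et al. (2020, Theorem 2) estimate the effect of a parameter perturbation by summing the fractions of variance that the residual branches contribute. Davis et al. (2021) define sensitivity and state this estimate as an identity. We take their statements and numbering from their supplementary material. Their main result consists of the layer decomposition (Proposition 8) and the values for particular architectures (Appendix C), which are our Theorem 1 and Corollary 1. Their Theorem 2 is also our Theorem 2.

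Their proof obtains a gradient formula by a trace computation, derives sum, chain and normalization rules, and combines them in a recursion. Concatenation and gradient variance each require a further argument. Their chain rule $\mathbb S[f\circ g]=\mathbb S[f]\mathbb S[g]$ is argued only in a simplified case, and it is false in general (Section D.2). Lemma 1 and Proposition 1 below replace all of this.

**Signal and perturbation propagation.** Following second moments through a random network is standard (He et al., 2015; Poole et al., 2016). Labatie (2019) tracks the ratio of noise to signal for input perturbations. Littwin et al. (2020) use path expansions to relate forward and backward moments exactly in Gaussian ReLU ResNets and DenseNets. Tarawneh (2026) sums the contributions of independent perturbation sites and takes norm-preserving propagation as an assumption.

The layerwise recursion and the orthogonality of independent perturbations are therefore not new. The step we have not seen elsewhere is Lemma 1. It derives norm-preserving propagation from the module assumptions of Davis et al., without Gaussian weights, a particular activation or a wide limit.

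## B. Sensitivity Proofs

This section contains the complete proofs of both theorems. A network is a recursion
$$x_i=G_i(x_{i-1},\theta_i),\qquad i=1,\dots,N.$$
Its scalar parameters are centered, mutually independent, and independent of the input $x_0$. We write $|\cdot|$ for Euclidean length. For a random vector $X$, put
$$\|X\|^2=\mathbb E|X|^2,\qquad \mathbb V[X]=\frac{\|X\|^2}{\dim X},\qquad \hat X=\frac{X}{\sqrt{\mathbb V[X]}}.$$
We assume $0<\|x_0\|<\infty$. As in Davis et al., normalization is division by a constant, which stays fixed when parameters are perturbed. Centering is implicit in their Proposition 5.

Like them, we assume that the ordinary chain rule of calculus applies and that difference quotients converge in mean square. This holds, for example, for $C^1$ maps with polynomially bounded derivatives when the input and parameters have all moments. We write $D_xG(x)[h]$ for the derivative in the input along $h$. It may be one-sided, so ReLU is allowed (Section D.1).

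**Definition 1 (Sensitivity; Davis et al., 2021).** Let $\tilde u$ be a copy of the argument $u$ of $f$, independent of everything else. Then
$$\mathbb S_u[f]=\lim_{\delta\downarrow0}\frac{\|f(u+\delta\tilde u,v)-f(u,v)\|^2}{\delta^2\|f\|^2}=\frac{\|D_uf[\tilde u]\|^2}{\|f\|^2}.$$

Without a subscript, $\mathbb S$ refers to all the parameters. Thus $\mathbb S[\hat x_i]=\mathbb S[x_i]=\|\dot x_i\|^2/\|x_i\|^2$, where the dot is the derivative along $\theta+\delta\tilde\theta$ at $\delta=0$.

**Definition 2 (Neutral maps).** A random map $G(x)=G(x,\theta)$ is *neutral with gain* $g>0$ if
$$\|G(X)\|^2=g\|X\|^2\qquad\text{and}\qquad \|D_xG(X)[\tilde X]\|^2=\|G(X)\|^2$$
for every finitely supported input $X$ independent of $\theta$. It is *decorrelating* if $\mathbb E[X\circ G(X)]=0$ for these inputs, where $\circ$ is the entrywise product.

These are the three module assumptions of Davis et al.: variance preservation (here up to any constant), input sensitivity one, and decorrelation. We read them as properties of the module, whatever input it receives. If they are imposed only at the input law that happens to occur in the network, the theorem is false (Section D.2).

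**Lemma 1 (Equal gain).** *$G$ is neutral with gain $g$ if and only if, for all fixed vectors $x,h$,*
$$\mathbb E|G(x)|^2=g|x|^2,\qquad \mathbb E|D_xG(x)[h]|^2=g|h|^2. \tag{1}$$

*Proof.* Averaging (1) over $(x,h)=(X,\tilde X)$ gives neutrality.

Conversely, suppose $G$ is neutral. A constant input gives the first identity. Put
$$Q(x,h)=\mathbb E|D_xG(x)[h]|^2-g|h|^2,$$
so that $\mathbb E\,Q(X,\tilde X)=0$. A constant input gives $Q(x,x)=0$. An input uniform on $\{x,h\}$ then gives $Q(x,h)=-Q(h,x)$. Hence, for every $t>0$,
$$t^2Q(x,h)=Q(x,th)=-Q(th,x)\le g|x|^2 .$$
Letting $t\to\infty$ shows that $Q\le0$ everywhere. Since $Q$ is antisymmetric, $Q=0$. □

**Proposition 1 (Additivity).** *If $G_i$ is neutral, then $\mathbb S[x_i]=\mathbb S[x_{i-1}]+\mathbb S_{\theta_i}[x_i]$.*

*Proof.* Differentiating the layer gives
$$\dot x_i=D_xG_i[\dot x_{i-1}]+D_{\theta_i}G_i[\tilde\theta_i].$$
The second term is linear in $\tilde\theta_i$, which is centered and independent of everything else on the right. The two terms are therefore orthogonal:
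$$\|\dot x_i\|^2=\|D_xG_i[\dot x_{i-1}]\|^2+\|D_{\theta_i}G_i[\tilde\theta_i]\|^2. \tag{2}$$
The pair $(x_{i-1},\dot x_{i-1})$ is independent of $\theta_i$, so we may condition on it and apply (1). The first term on the right of (2) equals $g\|\dot x_{i-1}\|^2$, and $\|x_i\|^2=g\|x_{i-1}\|^2$. Dividing (2) by $\|x_i\|^2$ proves the claim. □

Now consider layers that combine a module $F_i$ with a skip connection:
$$y_i=F_i(c_ix_{i-1},\theta_i),\qquad x_i=a_ix_{i-1}+\beta_iy_i\quad\text{or}\quad x_i=\mathsf{concat}[a_ix_{i-1},\beta_iy_i]. \tag{3}$$
Here $a_i$, $\beta_i\ne0$ and $c_i>0$ are constants. Normalizing the module input means taking $c_i=\mathbb V[x_{i-1}]^{-1/2}$. For a skip weight $\alpha_i$, pre-norm is $a_i=\alpha_i$ and post-norm is $a_i=\alpha_ic_i$. Write $\mathbb S[F_i]=\mathbb S_{\theta_i}[y_i]$ for the sensitivity of a module to its own parameters.

**Theorem 1 (Layer decomposition).** *Suppose that the modules in (3) are neutral, and that those in additive layers are decorrelating. Then*
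$$\mathbb S[\hat x_N]=\sum_{i=1}^N\rho_i,\qquad \rho_i=\frac{\beta_i^2\|y_i\|^2}{\|x_i\|^2}\,\mathbb S[F_i]. \tag{4}$$
*In an additive layer, the fraction equals $\beta_i^2\mathbb V[y_i]/\mathbb V[x_i]$.*

*Proof.* We check that each layer is neutral. In an additive layer, decorrelation gives $\mathbb EF_i(x)=0$ for every fixed $x$ with no zero coordinate, and hence for all $x$ by continuity. Differentiating gives $\mathbb E\,D_xF_i(x)[h]=0$. So for fixed $x,h$, the skip term and the module term are orthogonal in mean square, both in $G_i(x)$ and in $D_xG_i(x)[h]$. Under concatenation they are orthogonal because they occupy different coordinates.

In either case, (1) for $F_i$ with gain $g$ gives (1) for $G_i$ with gain $a_i^2+\beta_i^2c_i^2g$. Thus $G_i$ is neutral. Since $\theta_i$ enters $x_i$ only through $\beta_iy_i$, we have $\mathbb S_{\theta_i}[x_i]=\rho_i$. Now sum Proposition 1 over $i$, starting from $\mathbb S[x_0]=0$. □

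The next result does not require the form (3). Davis et al. prove the case $n=i$, assuming variance preservation in the statement and input sensitivity one in the proof.

**Theorem 2 (Gradient variance).** *In any network of neutral layers, for $i\le n\le N$,*
$$\mathbb S[x_i]-\mathbb S[x_{i-1}]=\sum_{w\in\theta_i}\mathbb V[w]\,\mathbb V[\partial_w\hat x_n]. \tag{5}$$
*In particular, if layer $i$ has $m$ parameters of variance $\sigma^2$, their average gradient variance is $(\mathbb S[x_i]-\mathbb S[x_{i-1}])/(m\sigma^2)$.*

*Proof.* By Proposition 1, the left side is $\|\sum_w\tilde w\,\partial_wx_i\|^2/\|x_i\|^2$. The $\tilde w$ are independent and centered, so the cross terms vanish. This gives (5) for $n=i$. By (1), each later layer multiplies the numerator and denominator of $\mathbb V[\partial_w\hat x_n]=\|\partial_wx_n\|^2/\|x_n\|^2$ by the same gain. □

For a weight matrix with $d$ rows and entries of variance $1/\text{fan-in}$, we have $m\sigma^2=d$. For a fixed $d$, the constant of proportionality is then the same at every depth.

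## C. Sensitivity Derivations

It remains to substitute into (4). We use the scaling of Davis et al.:

- the input satisfies $\mathbb V[x_0]=1$;
- each module preserves $\mathbb V$;
- each module has $\mathbb S[F_i]=1$.

Let $H_N=1+\frac12+\dots+\frac1N$.

**Corollary 1 (Architectures).** *With this scaling and the assumptions of Theorem 1, the sensitivities are as follows.*

| Architecture | $x_i$ | $\mathbb S[\hat x_N]$ |
|---|---|---|
| Feedforward | $y_i$ | $N$ |
| Post-norm residual | $\hat x_{i-1}+y_i$ | $N/2$ |
| Weighted post-norm | $\alpha\hat x_{i-1}+\beta y_i$ | $\frac{\beta^2}{\alpha^2+\beta^2}N$ |
| RescaleNet (Shao et al., 2020) | $\sqrt{1-1/i}\,\hat x_{i-1}+\sqrt{1/i}\,y_i$ | $H_N$ |
| AdMin (Liu et al., 2020) | $\sqrt i\,\hat x_{i-1}+y_i$ | $H_{N+1}-1$ |
| Pre-norm residual | $x_{i-1}+y_i$ | $H_{N+1}-1$ |
| Weighted pre-norm, $\alpha^2<1$ | $\alpha x_{i-1}+\beta y_i$ | $(1-\alpha^2)N+O(1)$ |
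| No-norm residual ($c_i=1$) | $x_{i-1}+y_i$ | $N/2$ |
| Catformer | $\mathsf{concat}[x_{i-1},y_i]$ | $H_{N+1}-1$ |

In every row except no-norm, the module input is normalized, so $\mathbb V[y_i]=1$. The skip and module terms are orthogonal, so their second moments add.

### C.1. Feedforward and Post-norm

The first five rows have the form $x_i=\alpha_i\hat x_{i-1}+\beta_iy_i$. Hence $\rho_i=\beta_i^2/(\alpha_i^2+\beta_i^2)$, which equals $1$, $\frac12$, $\frac{\beta^2}{\alpha^2+\beta^2}$, $\frac1i$ and $\frac1{i+1}$ respectively.

### C.2. Pre-norm

Here $\mathbb V[x_i]=\alpha^2\mathbb V[x_{i-1}]+\beta^2$ and $\rho_i=\beta^2/\mathbb V[x_i]$. If $\alpha=\beta=1$, then $\rho_i=\frac1{i+1}$.

If $\alpha^2<1$, then $\mathbb V[x_i]=v+\alpha^{2i}(1-v)$ with $v=\beta^2/(1-\alpha^2)$. So $\rho_i=1-\alpha^2+O(\alpha^{2i})$, and the errors have a bounded sum. Davis et al. record only the leading term, which is exact when $\alpha^2+\beta^2=1$. Their constant-gate approximation to GTrXL (Parisotto et al., 2020) is the case $\alpha=1/(1+e^{-2})$, with slope about $0.22$.

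### C.3. No-norm

Here $\mathbb V[y_i]=\mathbb V[x_{i-1}]$ and $\mathbb V[x_i]=2\mathbb V[x_{i-1}]$, so $\rho_i=\frac12$.

### C.4. Catformer

The state $x_i$ consists of the $i+1$ blocks $x_0,y_1,\dots,y_i$. They have equal dimensions and equal second moments, so $\rho_i=\frac1{i+1}$. This completes the proof of Corollary 1. □

## D. Assumption Details

The proofs above do not depend on this section. It gives modules that satisfy the assumptions and explains why we read them as we do.

### D.1. Neutral Modules

**Linear.** Let $F(x)=Wx$, where $W$ has independent centered entries of equal variance. Then $\mathbb EF(x)=0$ and $\mathbb E[W^TW]$ is a multiple of the identity, which gives (1). Also $\mathbb S[F]=1$.

**ReLU.** Let $F(x)=W_2\max(W_1x,0)$, where each matrix has i.i.d. entries with a symmetric density and all moments. Then $\mathbb EF(x)=0$. For fixed $x\neq0$, the map is almost surely differentiable. For a row $w$ of $W_1$, the sign symmetry used by He et al. (2015) gives
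$$\mathbb E\big[(w\cdot h)^2\,\mathbf 1_{w\cdot x>0}\big]=\tfrac12\mathbb E(w\cdot h)^2.$$
This yields both identities in (1), the first by taking $h=x$. At $x=0$, the input derivative along $h$ is $F(h)$ and the parameter derivative is zero, so (1) still holds. Difference quotients are polynomially dominated.

Each matrix contributes $1$ to $\mathbb S[F]$. Variance-preserving modules of this type therefore double every entry of the table.

We make no claim about softmax attention, input-dependent gates or per-sample layer normalization.

### D.2. Weaker Assumptions

**Variance preservation alone.** Take the scalar feedforward network with $x_0=1$ and modules $F(x)=x(\theta\cos x+\theta'\sin x)$, with standard Gaussian parameters. Then $\mathbb EF(x)^2=x^2$, but $\mathbb EF'(x)^2=1+x^2$. The variables $x_1$ and $\dot x_1$ are independent standard Gaussians, so (2) gives $\mathbb S[x_1]=1$ and $\mathbb S[x_2]=3$. The increments are $1$ and $2$, while the right side of (5) with $n=i$ is $1$ at both depths. Input sensitivity one is thus a real hypothesis of Theorem 2.

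**Input sensitivity one alone.** Take a pre-norm residual network with $x_0=(1,1)$ and standard Gaussian $\theta_i$. Use linear modules scaled so that $y_i=(\theta_ix_{i-1}^{(1)},0)$. They are decorrelating, and their input and parameter sensitivities are one. Yet $x_2=((1+\theta_1)(1+\theta_2),1)$ has sensitivity $\frac45$, while (4) would give $\frac13+\frac25$.

**Both, at a single input law.** Let each $\theta_i$ equal $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Then $\mathbb E\theta_i^2=1$ and $\mathbb E\theta_i^4=2$. Consider the feedforward network
$$x_0=1,\qquad x_1=\theta_1x_0,\qquad x_2=\theta_2x_1,\qquad x_3=\tfrac12\theta_3x_2^2.$$
Every state has second moment one. At the input it receives, each module is decorrelating and has input and parameter sensitivity one. However, $x_3=\frac12\theta_1^2\theta_2^2\theta_3$ has sensitivity $2+2+1=5$ rather than $3$. The first two parameters contribute $4$, where the chain rule for sensitivities predicts $2$.

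Equation (2) holds for every network. Neutrality serves only to show that its first term, divided by $\|x_i\|^2$, equals $\mathbb S[x_{i-1}]$. So (4) also holds for any individual network in which this instance of the sensitivity chain rule is valid.

### D.3. Inputs with Independent Coordinates

Davis et al. define sensitivity for inputs with independent coordinates, but they apply it to hidden states, whose coordinates can be dependent. Definition 2 allows dependence for that reason. For differentiable modules the choice makes no difference, as we now show.

Suppose that Definition 2 holds for product laws, and put $K(x)=\mathbb E[D_xG(x)^TD_xG(x)]/g\succeq0$. For such laws,
$$\operatorname{tr}\big(\mathbb E[K(X)]\,\Sigma\big)=\operatorname{tr}\Sigma,\qquad \Sigma=\mathbb E[XX^T]. \tag{6}$$
Let $X=x$ with probability $1-\varepsilon$, and $X=x\pm\sqrt{t/\varepsilon}\,e_k$ with probability $\varepsilon/2$ each. Then $\Sigma=xx^T+te_ke_k^T$, and (6) gives $(1-\varepsilon)tK_{kk}(x)\le|x|^2+t$. Hence $K_{kk}\le1$, so $K$ is bounded. We may now let $\varepsilon\to0$ in (6), and comparing coefficients of $t$ gives $K_{kk}=1$.

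Since $K-I$ has zero diagonal, (6) for a product law with mean $h$ becomes $h^T\mathbb E[K(X)-I]h=0$. Move each coordinate $x_k$ independently, with probability $\varepsilon$, to $x_k+(h_k-x_k)/\varepsilon$. This law has mean $h$. Letting $\varepsilon\to0$ gives $h^TK(x)h=|h|^2$, which is the second identity in (1). Constant inputs give the first.
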